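\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Long-Term Effect of the Rooney Rule\\ on Implicit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rooney Rule reserves a place on a shortlist for a candidate from an underrepresented group. Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} modeled how the rule affects a biased panel that selects repeatedly and learns from its selections. They proved that with the rule the panel loses its bias at a rate that does not depend on the number of candidates, while without it learning stalls as that number grows.

In this paper, we prove both halves of their result in about a page, from one exact identity for the change in the panel's mean bias parameter. The proof needs no concentration inequality, and the only statistic of the beta distribution that it uses is the mean. It also gives stronger bounds in both halves.
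\end{abstract}

\section{Introduction}

A panel that unknowingly undervalues a group of candidates will seldom shortlist them, and so will seldom see evidence that it is wrong. The Rooney Rule, first used in the hiring of NFL head coaches~\cite{Collins}, interrupts this cycle by placing an underrepresented candidate on every shortlist. Its $\ell$-th order version asks for $\ell$ such candidates.

Kleinberg and Raghavan~\cite{KR} studied the rule in a single decision, in which a panel shortlists $k$ of $n$ candidates after discounting the utilities of the underrepresented ones by a factor $\beta$. Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} let $\beta$ evolve over a sequence of such decisions. Their main result has two halves. With the rule, $\E[\beta]$ approaches $1$ (no bias) at a rate independent of $n$ \cite[Theorem~3.1]{CHMV}. Without it, $t$ decisions raise $\E[\beta]$ by only $O(t\ln n/n)$ \cite[Theorem~3.2]{CHMV}.

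\subsection{Our contributions}

We give a simpler proof of both theorems at full strength. The original proofs are two separate arguments, which together fill roughly nine pages. They use bounds on the median of the beta distribution, its inverse moment, two three-way case analyses, two Chernoff bounds, and an estimate for products of dependent random variables. Our proof uses none of these. We write the one-step change in the mean of $\beta$ as a product (Equation~\eqref{eq:identity}), and bound this product from below for one theorem and from above for the other.

The bounds improve as a result. With the rule, an exponential error factor disappears and the rate $\frac{1}{k-\ell+1}$ becomes $\frac{\ell}{k}$ (Theorem~\ref{thm:fast}). Without the rule, $\ln n$ is replaced by the shortlist size $k$, and the bound holds for every $n$ (Theorem~\ref{thm:slow}).

\subsection{Related work}

\paragraph{Implicit bias.}
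The multiplicative model of bias is due to~\cite{KR}. It was later applied to rankings~\cite{CMV} and to selection with intersecting groups~\cite{MPV}. These works concern the utility of one decision, whereas the theorems proved here concern the evolution of the bias.

\paragraph{Long-term impact.}
The closest work is~\cite{CHMV}, which contains the model, the two theorems, and the only earlier proofs of them that we know. We keep two of its observations. First, the best candidate is underrepresented with probability equal to that group's share of the pool, and the rule then forces the panel to shortlist this candidate. Second, an unconstrained panel learns nothing when $k$ other candidates exceed the highest possible discounted utility. We apply the first observation to the best $\ell$ candidates, using a symmetry like the one behind \cite[Theorem~3.2]{CMV}. For a different model, in which discrimination persists through a failure to learn, see~\cite{KN}.

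\paragraph{Multiplicative updates and recursions.}
Our identity is a form of the classical two-type selection equation of population genetics. The link between such equations and multiplicative weights is discussed in~\cite{CLPV}, and \cite{CHMV} already compare their update to multiplicative weights. Solving $u_{t+1}\le u_t-cu_t^2$ by taking reciprocals is a standard step in the analysis of gradient descent~\cite{Nes04}. It is applied to expectations, as it is here, for randomized coordinate descent~\cite{Nes12}.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$. A superscript $(t)$ marks the value of a variable in iteration $t\in\N=\{1,2,\dots\}$. The beta distribution $\mathrm{Beta}(a,b)$ takes values in $(0,1)$ and has mean $\frac{a}{a+b}$.

\section{Model}\label{sec:model}

We recall the model of~\cite{CHMV}. The candidates $[n]$ are split into an underrepresented group $G_X$ of size $\rho n$, where $\rho\in(0,1)$, and its complement $G_Y$. Their members are the \emph{$X$-candidates} and the \emph{$Y$-candidates}. Candidate $i$ has a \emph{latent utility} $v_i$, and we put $v(T)\coloneqq\sum_{i\in T}v_i$ for $T\subseteq[n]$. The $v_i$ are independent draws from a continuous distribution $\cP$ on $[0,\infty)$, so almost surely they are positive and distinct.

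\subsection{Implicit bias, selection, and the Rooney Rule}

A panel with bias parameter $\beta$ assigns the \emph{observed utility} $\beta v_i$ to each $i\in G_X$, and $v_j$ to each $j\in G_Y$. Fix integers $k\in[n]$ and $0\le\ell\le\min(k,|G_X|)$. Among the sets of $k$ candidates that include at least $\ell$ $X$-candidates, the panel shortlists a set $S$ of largest total observed utility. The case $\ell\ge1$ is the $\ell$-th order Rooney Rule, and $\ell=0$ is the unconstrained panel. The total latent and observed utilities of the shortlist are
\[
U\coloneqq v(S)\qquad\text{and}\qquad \widetilde U\coloneqq v(S)-(1-\beta)\,v(S\cap G_X).
\]

\subsection{Implicit bias update model}

Fix $a^{(1)},b>1$. In iteration $t$, the bias parameter $\beta^{(t)}$ is drawn from $\mathrm{Beta}(a^{(t)},b)$, and new latent utilities are drawn independently of $\beta^{(t)}$ and of the past. The panel forms its shortlist, learns $U^{(t)}$, and sets
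\begin{equation}\label{eq:update}
a^{(t+1)}\coloneqq a^{(t)}\cdot\frac{U^{(t)}}{\widetilde U^{(t)}}.
\end{equation}

\section{Theoretical results}\label{sec:results}

Each theorem gives the bound that our proof produces, followed by the bound of~\cite{CHMV} that it implies. We begin with the constrained panel.

\begin{theorem}[\textbf{Fast learning with the Rooney Rule}]\label{thm:fast}
Let $\gamma\coloneqq a^{(1)}b/(a^{(1)}+b)^2$. If $\ell\ge1$, then for every choice of $t,n,k,\rho$, and $\cP$,
\begin{equation}\label{eq:fast}
\E[\beta^{(t)}]\ \ge\ 1-\frac{1-\E[\beta^{(1)}]}{1+\gamma\cdot\frac{(t-1)\rho\ell}{k}}.
\end{equation}
In particular, \cite[Theorem~3.1]{CHMV} holds with $C_1=\gamma/2$:
\begin{equation}\label{eq:fast-old}
\E[\beta^{(t)}]\ \ge\ \left(1-\frac{1-\E[\beta^{(1)}]}{1+C_1\cdot\frac{t\rho}{k-\ell+1}}\right)\cdot\left(1-e^{-t\rho/16}\right).
\end{equation}
\end{theorem}

\noindent The constant obtained in~\cite{CHMV} is $\frac{a^{(1)}(b-1)}{4(a^{(1)}+b)^2}$, which is smaller than $\gamma/2$. We also do not need their assumption that $\cP$ is bounded. We turn next to the unconstrained panel.

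\begin{theorem}[\textbf{Slow learning without the Rooney Rule}]\label{thm:slow}
If $\ell=0$ and $\cP$ is uniform on $[0,1]$, then for every choice of $t,n,k$, and $\rho$,
\begin{equation}\label{eq:slow}
\E[\beta^{(t)}]\ \le\ \E[\beta^{(1)}]+\frac{(t-1)k}{n(1-\rho)}.
\end{equation}
In particular, \cite[Theorem~3.2]{CHMV} holds with $C_2=4$ and $n_0=\lceil e^{k/4}\rceil$: for all $n\ge n_0$,
\begin{equation}\label{eq:slow-old}
\E[\beta^{(t)}]\ \le\ \E[\beta^{(1)}]+C_2\cdot\frac{t\ln n}{n(1-\rho)}.
\end{equation}
\end{theorem}

\noindent The proof in~\cite{CHMV} also requires $\ln n\ge k/4$. In addition, its $n_0$ grows with $t$, and its constant is $C_2=\frac{32a^{(1)}}{a^{(1)}-1}$.

\subsection{Qualitative predictions}

The rate in~\eqref{eq:fast} is proportional to $\ell/k$, the fraction of the shortlist that the rule reserves. In \cite[Remark~4.3]{CHMV} it is suggested that the rate $\frac{\rho}{k-\ell+1}$ might be improved by a factor of roughly $\ell$. For $\ell\le k/2$ we have $\frac{\rho\ell}{k}\ge\frac{\ell}{2}\cdot\frac{\rho}{k-\ell+1}$, so Theorem~\ref{thm:fast} confirms the suggestion in this range.

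\subsection{Generalizations of the theoretical results}\label{sec:gen}

\paragraph{Other distributions of implicit bias.}
Both theorems hold, with the same proofs, for all $a^{(1)},b>0$ and with $\mathrm{Beta}(a,b)$ replaced by any distribution on $(0,1]$ with mean $\frac{a}{a+b}$.

\paragraph{Other distributions of latent utility.}
Let $\cP$ be bounded, let $M$ be the supremum of its support, and let $T_\cP(\eps)\coloneqq\Pr_{v\sim\cP}[v\ge(1-\eps)M]$. If $\ell=0$, then for every $\eps\in(0,1)$,
\begin{equation}\label{eq:slow-gen}
\E[\beta^{(t)}]\ \le\ \E[\beta^{(1)}]+(t-1)\left(\eps+2^k e^{-n(1-\rho)T_\cP(\eps)/2}\right).
\end{equation}
Suppose, as in~\cite{CHMV}, that some $\eps=\eps(n)$ makes $\eps+e^{-nT_\cP(\eps)}$ polynomially small in $n$. For fixed $k$ and $\rho$, the last term of~\eqref{eq:slow-gen} is then at most $t/\mathrm{poly}(n)$, which recovers \cite[Theorem~7.7]{CHMV}. We prove~\eqref{eq:slow-gen} in Section~\ref{sec:proof-gen}.

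\section{Overview of proof techniques}

The proofs in~\cite{CHMV} follow the parameter $a^{(t)}$, and convert to the mean $\mu^{(t)}=a^{(t)}/(a^{(t)}+b)$ only at the end. This creates two difficulties. Since the conversion is concave, a lower bound on $\E[a^{(t)}]$ is not enough, and $a^{(t)}$ must be shown to be large with high probability. This is what the median bounds and the first Chernoff bound are for. Also, the factor $U/\widetilde U$ can be as large as $1/\beta$, so the upper bound has to control rare large jumps and their compounding over time.

Neither difficulty arises if we follow $\mu^{(t)}$ itself. Its increment is at most the fraction of the shortlist's latent utility that the panel overlooked, and at least $\mu^{(1)}(1-\mu^{(t)})$ times that fraction. The overlooked fraction is $(1-\beta)W$, where $W$ is the $X$-candidates' share of the shortlist's latent utility. With the rule, $W$ is at least a variable that has mean $\rho\ell/k$ and is independent of $\beta$. Without the rule, $W=0$ unless $1-\beta$ is at most a variable whose mean is about $k/|G_Y|$. In both cases it then suffices to take expectations one iteration at a time.

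\section{Limitations}

We do not reprove the extensions in \cite[Section~8]{CHMV}, which include other mean functions and other update rules. Our identity uses the specific mean $\frac{a}{a+b}$ and the specific update~\eqref{eq:update}. We also do not claim that the bounds~\eqref{eq:fast} and~\eqref{eq:slow} are tight.

\section{Proofs of main theoretical results}\label{sec:proofs}

\subsection{Additional notation and a one-step identity}

In each iteration, define
\[
\mu\coloneqq\frac{a}{a+b}\in(0,1)\qquad\text{and}\qquad W\coloneqq\frac{v(S\cap G_X)}{v(S)}\in[0,1].
\]
Since $\E[\beta^{(t)}\mid a^{(t)}]=\mu^{(t)}$, we have $\E[\beta^{(t)}]=\E[\mu^{(t)}]$. Write $a=a^{(t)}$ and $a'=a^{(t+1)}$. Then
\[
\frac{a'}{a'+b}-\frac{a}{a+b}=\frac{a'}{a'+b}\cdot\frac{b}{a+b}\cdot\left(1-\frac{a}{a'}\right),
\]
and by~\eqref{eq:update} the last factor is $1-\widetilde U^{(t)}/U^{(t)}=(1-\beta^{(t)})W^{(t)}$. Hence
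\begin{equation}\label{eq:identity}
\boxed{\ \mu^{(t+1)}-\mu^{(t)}=\mu^{(t+1)}\,\bigl(1-\mu^{(t)}\bigr)\,\bigl(1-\beta^{(t)}\bigr)\,W^{(t)}.\ }
\end{equation}
In particular, $\mu^{(t)}$ is nondecreasing in $t$.

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{proof}
In a given iteration, let $L$ consist of the $\ell$ candidates with the highest latent utilities, and put
\[
V\coloneqq\frac{v(L\cap G_X)}{v(L)}.
\]
The $n$ shares $v(L\cap\{i\})/v(L)$, for $i\in[n]$, sum to $1$ and are identically distributed by symmetry. So each has mean $1/n$, and $\E[V]=\rho$.

The panel ranks the $X$-candidates correctly among themselves and takes at least $\ell$ of them. It therefore takes the best $\ell$ of them, and so $S\supseteq L\cap G_X$. Moreover $v(S)/k\le v(L)/\ell$, because no $k\ge\ell$ candidates have a higher average than the best $\ell$. Together these give\footnote{The absence of ties is only a convenience. If $\cP$ has atoms in $(0,\infty)$, break ties in the choice of $L$ uniformly at random. The inequality $v(S\cap G_X)\ge v(L\cap G_X)$ still holds, and it is all that we use of the inclusion.}
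\[
W\ge\frac{\ell}{k}\,V.
\]
Substituting this and $\mu^{(t+1)}\ge\mu^{(1)}$ into the right-hand side of~\eqref{eq:identity}, we get
\[
\mu^{(t+1)}-\mu^{(t)}\ \ge\ \frac{\mu^{(1)}\ell}{k}\,\bigl(1-\mu^{(t)}\bigr)\bigl(1-\beta^{(t)}\bigr)V^{(t)}.
\]
The variable $V^{(t)}$ depends only on the new latent utilities. Given $a^{(t)}$, the last two factors are therefore independent, with means $1-\mu^{(t)}$ and $\rho$. Put $u_t\coloneqq\E[1-\mu^{(t)}]>0$ and $c\coloneqq\mu^{(1)}\rho\ell/k$. Taking expectations gives
\[
u_t-u_{t+1}\ \ge\ c\,\E\bigl[(1-\mu^{(t)})^2\bigr]\ \ge\ c\,u_t^2\ \ge\ c\,u_tu_{t+1}.
\]
Dividing by $u_tu_{t+1}$ yields $1/u_{t+1}\ge1/u_t+c$, and hence
\[
u_t\le\frac{u_1}{1+cu_1(t-1)}.
\]
Since $u_t=1-\E[\beta^{(t)}]$ and $cu_1=\gamma\rho\ell/k$, this is~\eqref{eq:fast}.

For $t\ge2$, Equation~\eqref{eq:fast-old} follows from~\eqref{eq:fast} because $t-1\ge t/2$ and $\frac{\ell}{k}\ge\frac{1}{k-\ell+1}$; the latter rearranges to $(\ell-1)(k-\ell)\ge0$. For $t=1$, the two factors in~\eqref{eq:fast-old} are at most $\mu^{(1)}+C_1\le2\mu^{(1)}$ and $\frac1{16}$, so their product is less than $\mu^{(1)}=\E[\beta^{(1)}]$.
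\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

\begin{proof}
In a given iteration, let $Z$ be the $k$-th highest latent utility in $G_Y$, with $Z\coloneqq0$ if $|G_Y|<k$. If $W>0$, then some $i\in G_X$ is shortlisted. Fewer than $k$ candidates then have observed utility above $\beta v_i$, so $Z\le\beta v_i\le\beta$. Thus $(1-\beta)W\le1-Z$, and this holds trivially if $W=0$. By~\eqref{eq:identity},
\begin{equation}\label{eq:step}
\mu^{(t+1)}-\mu^{(t)}\ \le\ 1-Z^{(t)}.
\end{equation}
The uniform utilities of the $Y$-candidates cut $[0,1]$ into $|G_Y|+1$ gaps of equal expected length, and $[Z,1]$ consists of at most $k$ of these gaps. So
\[
\E[1-Z^{(t)}]\le\frac{k}{|G_Y|+1}\le\frac{k}{n(1-\rho)}.
\]
Taking expectations in~\eqref{eq:step} and summing over the first $t-1$ iterations proves~\eqref{eq:slow}. For $n\ge n_0$ we have $k\le4\ln n$, which gives~\eqref{eq:slow-old}.
\end{proof}

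\section{Proofs of generalizations of theoretical results}\label{sec:proof-gen}

Section~\ref{sec:proofs} uses nothing about the distribution of $\beta^{(t)}$ except that it lies in $(0,1]$ and has conditional mean $\mu^{(t)}$. It uses nothing about $a^{(1)}$ and $b$ except that they are positive. This proves the first generalization.

For~\eqref{eq:slow-gen}, rescale the utilities so that $M=1$, which changes neither the shortlist nor the update. Equation~\eqref{eq:step} required only $v_i\le1$, so it still holds. Let $N$ count the $Y$-candidates with utility at least $1-\eps$. If $N\ge k$, then $1-Z\le\eps$. Therefore, by Markov's inequality,
\[
\E[1-Z]\ \le\ \eps+\Pr[N<k]\ \le\ \eps+2^k\,\E[2^{-N}]\ =\ \eps+2^k\left(1-\frac{T_\cP(\eps)}{2}\right)^{n(1-\rho)}.
\]
Using $1-x\le e^{-x}$ and summing over the first $t-1$ iterations gives~\eqref{eq:slow-gen}. \qed

\section{Conclusion}

In the model of~\cite{CHMV}, a panel's progress in one iteration is governed by the fraction of its shortlist's value that it failed to see. The Rooney Rule keeps the expectation of this fraction above $\rho\ell/k$ times the panel's remaining bias, for a pool of any size. Without the rule, and with uniform utilities, the expectation is at most $k/|G_Y|$. Through Equation~\eqref{eq:identity}, these two estimates give the two halves of the main result of~\cite{CHMV}.

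\end{document}
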